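\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\V}[1]{\boldsymbol{#1}}

\title{\LARGE \bf Robotic Valve Turning: A Short Geometric Proof of
Stability for Reaction Torque Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar et al.\ recently proposed a haptic law that aligns a spinning gripper
with a valve, and stated that it is uniformly asymptotically stable in the
large. Their argument expands the dynamics in coordinates and treats the
state as frozen during each revolution. We give a short proof that does
neither. The setting is their frictionless quasi-static spring model, with
the valve at minimum strain energy, a constant nonzero spin rate, and any
initial tilt below $90^\circ$. One vector identity shows that the gripper
axis always moves along the line joining the fingers, and never away from
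the valve axis. Since this line spins, a nonzero tilt decreases in every
revolution. The admittance may be any positive constant, or any positive
locally Lipschitz function of the misalignment. A separate appendix gives an
explicit exponential rate, which is independent of the initial tilt when the
admittance is constant.
\end{abstract}

\section{INTRODUCTION}

A robot that grasps a valve rarely has its gripper axis exactly on the valve
axis. Turning the valve then produces reaction torques, which load the
mechanism but also reveal the error.

Xing et al.~\cite{xing} use measured forces and torques, together with a
compliant end-effector, to correct misalignment. Golani et al.~\cite{golani}
introduced a quasi-static spring model that relates the reaction torque to
the tilt of the gripper. Kumar et al.~\cite{kumar} built a torque feedback
law on that model and tested it in simulation and on hardware. Their main
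theoretical claim is that the aligned state is uniformly asymptotically
stable in the large.

The argument in~\cite{kumar}, the only earlier one we know for this law, has
three parts. It computes the equations for two misalignment coordinates
through the valve angle, the torque components and an inverse Jacobian. It
then estimates the decrease of a Lyapunov function over one revolution,
assuming that the state is approximately constant during that time. Finally,
it applies a theorem of Narendra and Annaswamy~\cite{narendra}. The error in
the second part is not estimated.

Here the coordinate computation is replaced by one vector identity,
eq.~\eqref{eq:key}. No integral estimate, slowness assumption or stability
theorem is then needed. The reasoning that follows the identity is the
classical invariance argument of Krasovskii~\cite{krasovskii} and
LaSalle~\cite{lasalle} for periodic systems, which we write out in full;
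see also Aeyels and Peuteman~\cite{aeyels} for Lyapunov functions that
decrease along a sequence of times. Applying the invariance principle to the
formulas of~\cite{kumar} would also remove the slowness assumption, but
would keep the coordinate computation. The monotonicity of the tilt was
already observed in~\cite{kumar}. Our contributions are the identity, the
short proof it permits, and an explicit rate.

Section~\ref{sec:method} recalls the model and the control law, and
Section~\ref{sec:stability} contains the whole stability proof.
Appendix~A compares our equation with the component form in~\cite{kumar},
and Appendix~B derives the rate. The stability proof uses neither appendix.

We write $\|\cdot\|$ for the Euclidean norm. Components are taken in the
fixed right-handed orthonormal valve frame $(\V x_V,\V y_V,\V z_V)$, and
$z_1,z_2,z_3$ are those of the gripper axis $\V z_G$.

\section{Methodology}\label{sec:method}

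\subsection{Valve Interaction Model~\cite{golani,kumar}}

The misalignment $\V n=(n_1,n_2)\in\mathbb R^2$ determines the orthonormal
gripper frame
\begin{equation}\label{eq:frame}
\begin{gathered}
\V z_G=\frac{(n_1,n_2,1)}{\sqrt{1+\|\V n\|^2}},\\
\V y_G=\frac{\V z_G\times\V x_V}{\|\V z_G\times\V x_V\|},\qquad
\V x_G=\V y_G\times\V z_G .
\end{gathered}
\end{equation}
Thus $z_3>0$, and $\|\V n\|$ is the tangent of the tilt angle. For a gripper
angle $\theta$ and a valve angle $\alpha$, define the unit vectors
\begin{equation}\label{eq:uv}
\begin{aligned}
\V u&=\cos\theta\,\V x_G+\sin\theta\,\V y_G,\\
\V v&=\cos\alpha\,\V x_V+\sin\alpha\,\V y_V .
\end{aligned}
\end{equation}
The contact points on the gripper and on the valve are
\[
\V c_G^\pm=\V p_G\pm r_G\V u,\qquad \V c_V^\pm=\pm r_V\V v,
\]
where $r_G,r_V>0$ and the gripper centre $\V p_G$ is arbitrary.
Corresponding points are joined by springs of stiffness $k>0$. The strain
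energy and the reaction torque are
\begin{align}
E&=\frac k2\sum_\pm\|\V c_G^\pm-\V c_V^\pm\|^2,\label{eq:E}\\
\V\tau_G&=\sum_\pm\V c_G^\pm\times k(\V c_G^\pm-\V c_V^\pm).\label{eq:tau}
\end{align}
The valve has no friction or inertia, so $\alpha$ takes the value that
minimizes $E$. This is the solution of $\partial_\alpha E=0$ used in the
torque formulas of~\cite{kumar}. We see below that it is unique modulo
$2\pi$.

\subsection{Haptic Update Control Law~\cite{kumar}}

The gripper spins at a constant rate, $\theta=\omega t$, and its axis obeys
\begin{equation}\label{eq:law}
\dot{\V z}_G=-\beta\,\V\tau_G\times\V z_G .
\end{equation}
In~\cite{kumar} the admittance $\beta$ is a positive constant. We let it
depend on $\V n$, which does not lengthen the proof, and we put
\[
\kappa=2\beta k r_Gr_V .
\]

\section{Stability Analysis}\label{sec:stability}

The map $\V n\mapsto\V z_G$ is a diffeomorphism onto the open upper
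hemisphere, and the right side of~\eqref{eq:law} is tangent to that
hemisphere. Hence~\eqref{eq:law} is a system
\begin{equation}\label{eq:sys}
\dot{\V n}=f(\V n,t),\qquad \V n\in\mathbb R^2,
\end{equation}
which for $\omega\ne0$ has period $T=2\pi/|\omega|$ in $t$.

From the theory of differential equations we use only the following basic
facts~\cite[Chs.~II, V]{hartman}. If $f$ is locally Lipschitz, solutions
exist and are unique, continue as long as they stay bounded, and depend
continuously on the initial time and state.

\begin{theorem}\label{thm:main}
Let $\omega\neq0$, and let $\beta:\mathbb R^2\to(0,\infty)$ be locally
Lipschitz, for example constant. Then $\V n=\V0$ is an equilibrium
of~\eqref{eq:sys} and is uniformly asymptotically stable in the large. More
precisely:

(a) Every solution exists for all $t\ge t_0$, and $\|\V n(t)\|$ is
nonincreasing.

(b) For all $0<\varepsilon\le R$ there is an $N$, independent of $t_0$, such
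that $\|\V n(t_0)\|\le R$ implies $\|\V n(t)\|<\varepsilon$ for all
$t\ge t_0+NT$.
\end{theorem}

\noindent\emph{Proof.}
(i) \emph{The axis moves along $\V u$.}
Let $h=\V u\cdot\V z_V$ and $s=\sqrt{1-h^2}$. Since $\V u\perp\V z_G$ and
$z_3>0$, we have $\V u\ne\pm\V z_V$, so $s>0$. Expanding~\eqref{eq:E} gives
\[
E=k\big(\|\V p_G\|^2+r_G^2+r_V^2-2r_Gr_V\,\V u\cdot\V v\big).
\]
The minimizing $\V v$ is therefore the direction of the horizontal part of
$\V u$:
\begin{equation}\label{eq:split}
\V u=s\V v+h\V z_V .
\end{equation}
In~\eqref{eq:tau} the terms containing $\V p_G$ cancel, which leaves
$\V\tau_G=2kr_Gr_V\,\V v\times\V u$. As $\V u\cdot\V z_G=0$, the triple
product formula gives
\[
\dot{\V z}_G=-\kappa(\V v\times\V u)\times\V z_G
=-\kappa(\V v\cdot\V z_G)\,\V u .
\]
The inner product of~\eqref{eq:split} with $\V z_G$ reads
$0=s\,\V v\cdot\V z_G+hz_3$. Hence
\begin{equation}\label{eq:key}
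\boxed{\;\dot{\V z}_G=\frac{\kappa z_3h}{s}\,\V u,\qquad
\dot z_3=\frac{\kappa z_3h^2}{s}\ge0.\;}
\end{equation}
In particular $f$ is locally Lipschitz. At $\V n=\V0$ we have $h=0$, so this
point is an equilibrium. Since $z_3=(1+\|\V n\|^2)^{-1/2}$ cannot decrease,
$\|\V n\|$ cannot increase. This proves~(a).

\smallskip
\noindent(ii) \emph{Every revolution reduces a nonzero tilt.}
Suppose that $\|\V n(t_0+T)\|=\|\V n(t_0)\|$. Then $z_3$ is constant on
$[t_0,t_0+T]$. By~\eqref{eq:key}, $h=0$ there, and so $\dot{\V z}_G=\V0$.
The frame~\eqref{eq:frame} is thus at rest while $\V u$ makes a full turn,
passing through both $\V x_G$ and $\V y_G$. From $h=0$ we get
$\V z_V\perp\V x_G$ and $\V z_V\perp\V y_G$. Hence $\V z_G=\V z_V$, that is,
$\V n(t_0)=\V0$.

\smallskip
\noindent(iii) \emph{The reduction is uniform.}
The drop $\|\V n(t_0)\|-\|\V n(t_0+T)\|$ is a continuous function of the
initial data. By~(ii) it is positive on the compact set
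$\varepsilon\le\|\V n(t_0)\|\le R$, $0\le t_0\le T$, so it is at least some
$\delta>0$ there. By periodicity the same $\delta$ serves for every $t_0$.
A solution starting with $\|\V n\|\le R$ thus loses at least $\delta$ per
revolution until $\|\V n\|<\varepsilon$. This happens within
$N=\lceil R/\delta\rceil$ revolutions, and by~(a) the inequality persists.
This proves~(b). \hfill$\blacksquare$

\section{CONCLUSIONS}

In the quasi-static model, the stability of the haptic law follows from one
geometric fact: the gripper axis moves along the finger line and never away
from the valve axis. No relation between the admittance and the nonzero spin
rate is required. The proof also covers state-dependent admittances, which
Kumar et al.\ name as future work. Friction, inertia and sampling lie
outside the model and are not treated here.

\appendix

\subsection{The Control Law in Components}

This appendix checks that Theorem~\ref{thm:main} also covers the component
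equations printed in~\cite{kumar}. Put
\begin{gather*}
\sigma=\sqrt{1+\|\V n\|^2},\qquad \rho_1=\sqrt{1+n_2^2},\\
\rho_4=n_1\cos\theta+n_2\sigma\sin\theta .
\end{gather*}
From~\eqref{eq:frame} and~\eqref{eq:uv},
\[
\sigma\rho_1\V u=\big(\rho_1^2\cos\theta,\;
\sigma\sin\theta-n_1n_2\cos\theta,\;-\rho_4\big).
\]
Let $\rho_2$ be the length of the horizontal part of this vector, so that
$h/s=-\rho_4/\rho_2$. The $\rho_i$ are those of~\cite{kumar}, where
$\rho_3=\sigma^2$. Expanding $\V\tau_G=2kr_Gr_Vh\,\V v\times\V z_V$ gives
the torque components in~\cite[eqs.~39, 40]{kumar}.

Since $n_i=z_i/z_3$, eq.~\eqref{eq:key} gives
$\dot n_i=\kappa(h/s)(u_i-n_ih)$, that is,
\[
\dot{\V n}=-\frac{\kappa\rho_4}{\rho_1\rho_2}
\begin{bmatrix}\sigma\cos\theta+n_1n_2\sin\theta\\
\rho_1^2\sin\theta\end{bmatrix}.
\]
The right sides of~\cite[eqs.~41, 42]{kumar} are $\sigma$ times this vector.
They therefore describe~\eqref{eq:law} with admittance $\beta\sigma$ in
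place of the constant $\beta$. Both admittances are positive and smooth, so
Theorem~\ref{thm:main} applies to both systems.

\subsection{An Explicit Rate of Convergence}

We now make the decrease quantitative. The argument uses a polar angle of
Pr\"ufer type~\cite[Ch.~XI]{hartman}. It also uses the familiar device of
adding an auxiliary term to a weak Lyapunov function to make it strict; see,
for example, Mazenc~\cite{mazenc}.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:main}, let $\|\V n(t_0)\|\le R$ and
\[
K=\max_{\|\V n\|\le R}
\Big(1+\frac{2|\omega|}{\kappa}+\frac{\kappa}{2|\omega|}\Big).
\]
Then, for all $t\ge t_0$,
\begin{equation}\label{eq:rate}
\|\V n(t)\|\le\|\V n(t_0)\|
\exp\Big(\frac{2-|\omega|(t-t_0)}{2K}\Big).
\end{equation}
If $\beta$ is constant, then $K$ does not depend on $R$, and the origin is
globally exponentially stable with rate
$\kappa\omega^2/(\kappa^2+2\kappa|\omega|+4\omega^2)$.
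\end{theorem}

\noindent\emph{Proof.}
By uniqueness we may assume that $\V n(t)$ is never zero. Let
$\V w=\V z_G\times\V u$ and $g=\V w\cdot\V z_V$. The frame
$(\V u,\V w,\V z_G)$ is orthonormal, so we can write
\[
(h,g)=a(\cos\psi,\sin\psi),\qquad a=\sqrt{1-z_3^2}>0,
\]
with $\psi$ continuously differentiable. Note that $|\sin\psi|\le s\le1$.
Since $\|\V n\|=a/z_3$, eq.~\eqref{eq:key} gives
\begin{equation}\label{eq:D}
D:=-\frac{d}{dt}\log\|\V n\|=\frac{\dot z_3}{z_3a^2}
=\frac{\kappa\cos^2\psi}{s}\ge\kappa\cos^2\psi .
\end{equation}

Next we estimate $\dot\psi$. Put $\lambda=\kappa z_3h/s$ and
$\nu=\dot{\V x}_G\cdot\V y_G$. From $\dot{\V z}_G=\lambda\V u$ and
orthonormality,
\begin{gather*}
\dot{\V u}=(\omega+\nu)\V w-\lambda\V z_G,\qquad
\dot{\V w}=-(\omega+\nu)\V u,\\
\dot{\V y}_G=-\nu\V x_G-\lambda\sin\theta\,\V z_G .
\end{gather*}
By~\eqref{eq:frame} we have $\V y_G\cdot\V x_V\equiv0$ and
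$\V x_G\cdot\V x_V=\|\V z_G\times\V x_V\|\ge z_3$. The inner product of the
last equation with $\V x_V$ therefore yields
$|\nu|\le|\lambda z_1|/z_3\le|\lambda|a/z_3$. The first two equations give
\[
a^2\dot\psi=h\dot g-g\dot h=-(\omega+\nu)a^2+\lambda z_3g .
\]
Thus $\eta:=\dot\psi+\omega$ satisfies
\[
|\eta|\le|\lambda|\Big(\frac a{z_3}+\frac{z_3}a\Big)
=\frac{|\lambda|}{az_3}=\frac{\kappa|\cos\psi|}{s}.
\]
Hence $|\eta|\cos^2\psi\le D$ and $|\eta|\sin^2\psi\le\kappa|\cos\psi|$.
Adding these and using the arithmetic--geometric mean inequality,
\[
|\eta|\le D+\kappa|\cos\psi|
\le D+\frac{|\omega|}2+\frac{\kappa^2\cos^2\psi}{2|\omega|}.
\]
By Theorem~\ref{thm:main}(a) the solution stays in $\|\V n\|\le R$. Together
with~\eqref{eq:D}, this gives
\begin{align*}
\operatorname{sgn}(\omega)\frac{d}{dt}\frac{\sin2\psi}{2}
&=\operatorname{sgn}(\omega)(\eta-\omega)\cos2\psi\\
&\ge|\omega|(1-2\cos^2\psi)-|\eta|\\
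&\ge\frac{|\omega|}2-KD .
\end{align*}
The integral of the left side over $[t_0,t]$ is at most $1$. Therefore
\[
1\ge\frac{|\omega|(t-t_0)}2-K\log\frac{\|\V n(t_0)\|}{\|\V n(t)\|},
\]
which is~\eqref{eq:rate}. For constant $\beta$, the stated rate is
$|\omega|/(2K)$. \hfill$\blacksquare$

\smallskip
For constant $\beta$ and $V=\frac12\|\V n\|^2$, applying~\eqref{eq:rate}
over one period gives
\[
\int_t^{t+T}\dot V\,dt'\le
-\frac{1-e^{-2(\pi-1)/K}}{2}\,\|\V n(t)\|^2 .
\]
This is the excitation condition that Kumar et al.\ set out to verify, with
a corrected coefficient. The coefficient $\pi/\omega$
in~\cite[eq.~28]{kumar} cannot hold when $0<\omega<2\pi$, because $V$ cannot
drop by more than $\frac12\|\V n(t)\|^2$.

\end{document}
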